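# Nearest Neighbor Classification of Quantum States

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A new individual and $n$ classified ones are each observed through a single copy of an unknown $d$-dimensional quantum state. We show that, if the states are real in a known basis, the measurement of port-based teleportation is a nearest neighbor rule. It selects one sample without looking at any label, and that sample's label is wrong with probability at most $C(R^*)+d^2/n$. Here $R^*$ is the Bayes probability of error among $M$ categories, and $C(R^*)=R^*(2-MR^*/(M-1))$ is the bound of Cover and Hart. The principal result is that, in high dimension, many further labels cannot improve this bound. Fix $M$ and $0<R^*<1-1/M$, and allow a rule any number of samples but only $k$ adaptively chosen labels. For real states the least worst-case error tends exactly to $C(R^*)$ as $d\to\infty$, whenever $1\le k=o(d^2/\log^2 d)$. It tends to $R^*$ when $k/d^2\to\infty$. For complex states, $o(d^2)$ labels are asymptotically no better than guessing in the worst case, although one label again suffices if the new individual is presented in the conjugate state. Finally, let the observables form any von Neumann algebra with separable predual. Some rule that selects a neighbor obeys the Cover–Hart bound in the large sample limit, for all statistics, if and only if the algebra is commutative or, under conjugate presentation, if and only if it is hyperfinite.**

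## I. Introduction

A classified sample has two parts, the observations and their labels, and one may ask how many labels must be consulted to classify one new individual. For classical observations the answer is due to Cover and Hart [1]. The label of the nearest neighbor gives a large sample probability of error of at most

$$C(R^*)=R^*\Big(2-\frac{M}{M-1}R^*\Big)\le 2R^*. \tag{1}$$

A vote among $k$ neighbors, the rule of Fix and Hodges [2], closes the remaining gap at a rate in $k$ that does not depend on the dimension. Classically, then, (1) describes the first of a sequence of ever better rules.

Suppose instead that each observation is a single copy of a quantum system. Distances cannot be computed, and comparing the new system with one sample disturbs it for the next. We shall find that a nearest neighbor nevertheless exists when the states are real. In high dimension, moreover, (1) becomes the exact worst-case limit for all rules, until they read nearly enough labels to estimate the states outright.

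To be precise, fix $M$ and $0<R^*<1-1/M$. Let $V(k,d)$ be the infimum, over all sample sizes and all rules reading at most $k$ labels, of the worst probability of error among $d$-dimensional problems with Bayes error $R^*$. We shall establish the following limits as $d\to\infty$.

| States | Labels read | Limit of $V(k,d)$ |
|---|---|---|
| real | $1\le k=o(d^2/\log^2 d)$ | $C(R^*)$ |
| complex | $k=o(d^2)$ | $1-1/M$ |
| real or complex | $k/d^2\to\infty$ | $R^*$ |

The last line follows from known results on tomography [3].

The classical theory was freed of continuity assumptions in Euclidean space by Stone [4]. Pestov [5] has characterized the complete separable metric spaces in which the factor two always holds. Quantum classification from training copies has been analyzed in [6] and [7], chiefly for qubits and with all labels in use. Quantum nearest neighbor algorithms such as [8] prepare each data point repeatedly, and so address a different problem.

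For *known* quantum states, Barnum and Knill [9] proved the factor two for the pretty good measurement, and Renes [10] obtained the form (1). The measurement used below was invented by Ishizaka and Hiroshima [11] for teleportation through maximally entangled pairs. Beigi and König [12] bounded its infidelity in that setting by $(d^2-1)/n$; see [13] for a recent treatment and [14] for dephased pairs. We analyze it for an arbitrary unknown pair and identify its limit as a Petz map [15]. The resulting fidelity bound involves no condition number, in contrast with the implementations discussed in [16] and [17], which use other forms of access and other measures of error. Conjugate copies are known to help in other tasks [18], [19].

Sections II–V treat the single neighbor. Sections VI and VII prove the limits in the table. Section VIII determines the algebras of observables to which the Cover–Hart theorem extends.

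## II. The Nearest Neighbor Rule

An individual belongs to category $j\in\{1,\dots,M\}$ with probability $\eta_j$, and then carries a system in the state $\rho_j$ on $\mathbb C^d$. Put

$$A_j=\eta_j\rho_j,\qquad \rho=\sum_j A_j,\qquad r=\operatorname{rank}\rho .$$

The problem is *real* if every $A_j$ is a real matrix. Diagonal matrices give the classical problem on $d$ letters.

We are given $n$ independent individuals with systems $X_1,\dots,X_n$ and labels $\theta_1,\dots,\theta_n$. A further independent individual has system $X_0$ and unknown label $\theta$. The presentation is *direct* if $X_0$ is in the state $\rho_\theta$, and *conjugate* if it is in the state $\rho_\theta^{\mathsf T}$. For real problems the two coincide.

A *$k$-label rule* may perform any quantum operations on $X_0,\dots,X_n$ and a private memory. At most $k$ times it may announce a classical index $i$, chosen adaptively, and be told $\theta_i$. It then decides a category. A *neighbor rule* is a special one-label rule: it makes a measurement $\{\Pi_1,\dots,\Pi_n\}$ on $X_0,\dots,X_n$ and decides $\theta_i$ on outcome $i$.

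Let $\Omega=\sum_a|aa\rangle$ and $\Phi=|\Omega\rangle\langle\Omega|$, and write $\Phi_i$ for $\Phi$ acting on $X_0X_i$. We shall use

$$\Phi^2=d\,\Phi,\qquad \operatorname{Tr}_0[\Phi(\sigma\otimes I)]=\sigma^{\mathsf T},\qquad \operatorname{Tr}_1[\Phi(I\otimes\sigma)]=\sigma^{\mathsf T}. \tag{2}$$

All inverses are taken on supports. The *nearest neighbor* (NN) rule is

$$S=\frac1n\sum_{i=1}^n\Phi_i,\qquad \Pi_i=\frac1n\big(S^{-1/2}\Phi_iS^{-1/2}+\Pi_\perp\big), \tag{3}$$

where $\Pi_\perp$ projects on the kernel of $S$. This is the measurement of [11], and it depends only on $n$ and $d$. If $\Phi$ is replaced by its diagonal part, (3) chooses at random among the samples that exactly match the new observation, when there are any.

## III. Bayes Procedure

If the statistics are known, the least probability of error in either presentation is

$$R^*=1-\max\sum_j\operatorname{Tr}A_jE_j,$$

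the maximum being over measurements, $E_j\ge0$, $\sum_jE_j=I$. No rule based on an independent sample can do better.

We set

$$\alpha=1-R^*,\qquad \beta=\frac{R^*}{M-1},\qquad q=\alpha^2+(M-1)\beta^2=1-C(R^*).$$

For a maximizing measurement put $G_j=\alpha E_j+\beta(I-E_j)$. Convexity of the square gives $G_j^2\le\alpha^2E_j+\beta^2(I-E_j)$. Hence

$$\sum_j\operatorname{Tr}G_jA_j=q,\qquad \sum_jG_j^2\le qI. \tag{4}$$

We also need the counterpart of drawing a label from the posterior distribution. It costs nothing to let the label be a quantum system $Y$. For a state $\tau$ of $XY$ with marginal $\rho$ on $X$, define

$$\Lambda(\sigma)=\operatorname{Tr}_X\big[(\rho^{-1/2}\sigma^{\mathsf T}\rho^{-1/2}\otimes I)\,\tau\big]. \tag{5}$$

By (2) this map is completely positive. It preserves the trace of inputs in the support of $\rho^{\mathsf T}$.

For ordinary labels, $\tau=\sum_jA_j\otimes|j\rangle\langle j|$, and $\Lambda$ is the pretty good measurement of the conjugate states. If $\tau$ arises by passing half of the canonical purification of a prior through a channel, then $\Lambda$ is the complex conjugate of the Petz recovery map. It is the Petz map itself when the channel and prior are real.

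## IV. Convergence of the Nearest Neighbor

Take $n$ copies of $\tau$, put $X_0$ in the state $\sigma$, measure (3), and keep the selected $Y_i$. Call the resulting state $\Lambda_n(\sigma)$.

A unitary change of basis on each $X_i$, with the conjugate change on $X_0$, leaves (3) unchanged. In this section and the next we may therefore assume $\rho=\operatorname{diag}(\lambda_a)$.

*Lemma 1 (Convergence of the Nearest Neighbor)*

For every $\tau$ and $n$ there is a diagonal matrix $K\ge0$, with the same support as $\rho$, such that $\sigma\mapsto\Lambda_n(\sigma)-\Lambda(K\sigma K)$ is completely positive and

$$\frac{n\lambda_a}{(n-1)\lambda_a+d}\le K_a^2\le1. \tag{6}$$

*Remarks:* The difference of the two maps has trace $\operatorname{Tr}\sigma(I-K^2)$. Thus $\Lambda_n\to\Lambda$ on inputs in the support of $\rho^{\mathsf T}$. Also, by (6),

$$\sum_{\lambda_a>0}\lambda_aK_a^{-2}\le\frac{n+dr-1}{n}. \tag{7}$$

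Let the input have marginal $\rho^{\mathsf T}$ and be arbitrarily entangled with a reference. Purifying it and using monotonicity of fidelity, we see that the joint outputs of $\Lambda_n$ and $\Lambda$ have squared fidelity at least $(\sum_a\lambda_aK_a)^2$. By (7) and Jensen's inequality this is at least $n/(n+dr-1)$, whatever the spectrum of $\rho$ or the dimension of $Y$.

*Proof:* For an operator $Z$ on $X_0\cdots X_n$, let $\mathcal E(Z)$ be its partial expectation over $X_1,\dots,X_n$, each in the state $\rho$. Let $\mathcal E'(Z)$ be its partial expectation over $X_2,\dots,X_n$. By symmetry,

$$\Lambda_n(\sigma)=\operatorname{Tr}_{X_0X_1}\big[\,n\mathcal E'(\Pi_1)\,(\sigma\otimes\tau)\big]. \tag{8}$$

Any positive operator in place of $n\mathcal E'(\Pi_1)$ gives a completely positive map.

Put $b=\mathcal E'(S^{-1/2})$. Applying $\mathcal E'$ to $(S^{-1/2}-b)\Phi_1(S^{-1/2}-b)\ge0$ gives

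$$n\mathcal E'(\Pi_1)\ge\mathcal E'(S^{-1/2}\Phi_1S^{-1/2})\ge b\,\Phi\, b. \tag{9}$$

For every diagonal unitary $U$, the operator $S$ commutes with $\bar U\otimes U^{\otimes n}$, and $\rho$ commutes with $U$. Hence $b\Omega$ is fixed by every $\bar U\otimes U$, and $b\Omega=(L\otimes I)\Omega$ for a diagonal matrix $L$. By (2) and symmetry,

$$L\rho=\mathcal E(S^{-1/2}\Phi_1)=\mathcal E(S^{-1/2}S)=\mathcal E(S^{1/2}). \tag{10}$$

In particular $L$ is nonnegative on the support of $\rho$. Put $K=L\rho^{1/2}$. Substituting $b\Phi b$ in (8) gives $\operatorname{Tr}_X[(L^\dagger\sigma L)^{\mathsf T}\tau]$. This equals $\Lambda(K\sigma K)$, since $\tau$ is carried by the support of $\rho$. Complete positivity of the difference now follows from (9).

It remains to estimate $K$. By (2) and independence,

$$\mathcal E(S)=\rho,\qquad \mathcal E(S^2)=\frac{(n-1)\rho^2+d\rho}{n}.$$

Suppose $\lambda_a>0$, and let $z\ge0$ be the result of measuring $S$ in the state $|a\rangle\langle a|\otimes\rho^{\otimes n}$. Then $\mathbb Ez=\lambda_a$ and $\mathbb Ez^2=\lambda_a((n-1)\lambda_a+d)/n$. By (10), $K_a^2=(\mathbb E\sqrt z)^2/\lambda_a$. The inequalities of Hölder and Jensen give

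$$(\mathbb Ez)^3/\mathbb Ez^2\le(\mathbb E\sqrt z)^2\le\mathbb Ez,$$

which is (6). ∎

## V. Nearest Neighbor Probability of Error

*Theorem 1*

Let the problem be real, or let the presentation be conjugate. For every $n$, the probability of error $R(n)$ of the NN rule satisfies

$$1-R(n)\ge\frac{n}{n+dr-1}\,\big(1-C(R^*)\big). \tag{11}$$

In particular, $R^*\le R(n)\le C(R^*)+(dr-1)/n$. Furthermore,

$$\lim_{n\to\infty}R(n)=1-\sum_j\operatorname{Tr}\big[\rho^{-1/2}A_j\rho^{-1/2}A_j\big]. \tag{12}$$

*Remarks:* For diagonal matrices, (12) is the classical NN risk of [1]. The remainder $(dr-1)/n$ is independent of $M$. We shall see in Section VII that no rule can improve its worst-case order $d^2/n$.

*Proof:* The probability of a correct decision is $\sum_j\langle j|\Lambda_n(A_j^{\mathsf T})|j\rangle$. Thus (12) follows from Lemma 1. With $L=K\rho^{-1/2}$, the lemma also gives

$$1-R(n)\ge\sum_j\operatorname{Tr}LA_jLA_j.$$

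By (4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}q^2&=\Big(\sum_j\operatorname{Tr}\,(L^{-1/2}G_jL^{-1/2})(L^{1/2}A_jL^{1/2})\Big)^2\\&\le\Big(\sum_j\operatorname{Tr}G_jL^{-1}G_jL^{-1}\Big)(1-R(n)).\end{aligned}$$

A second application gives $\operatorname{Tr}G_jL^{-1}G_jL^{-1}\le\operatorname{Tr}G_j^2L^{-2}$. By (4), the sum in parentheses is therefore at most $q\operatorname{Tr}L^{-2}$. Since $\operatorname{Tr}L^{-2}$ is the left side of (7), we obtain (11). ∎

## VI. Example

Let $d=Mh$, and let $P=(P_1,\dots,P_M)$ be mutually orthogonal projections of rank $h$. Given $0\le R^*<1-1/M$, put $\varepsilon=\alpha-\beta\in(0,1]$ and

$$H_j=\beta I+\varepsilon P_j,\qquad A_j=H_j/d. \tag{13}$$

The categories are equally likely, and $\rho=I/d$. The $A_j$ commute, so measuring $P$ is a Bayes procedure, with error $R^*$. The limit (12) equals $1-\alpha^2-(M-1)\beta^2=C(R^*)$.

If a basis diagonalizing $P$ were known, we could measure every system in it and let $k$ matching samples vote. The large sample error would approach $R^*$ exponentially fast in $k$, uniformly in $d$. We shall instead take $P$ uniformly distributed under the orthogonal group (the *real case*) or the unitary group (the *complex case*).

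## VII. Rules That Read $k$ Labels

The following is our principal result.

*Theorem 2*

Let $M\ge2$, $0<R^*<1-1/M$, and $k\ge1$, and let $d$ be a multiple of $M$. Consider any $k$-label rule for direct presentation, with any sample size, and let $R$ denote its probability of error.

a) On some real problem with Bayes error $R^*$,

$$R\ge C(R^*)-\frac{M^3}{R^*}\,\frac{\sqrt k\,(1+\ln k)}{d}.$$

b) On some complex problem with Bayes error $R^*$,

$$R\ge1-\frac1M-\frac{M^3}{R^*}\,\frac{\sqrt k}{d}.$$

Conversely, in every dimension there is a $k$-label rule with $R\le R^*+6d\sqrt{M/k}$ on every problem.

*Remarks:* Theorems 1 and 2 give the table of Section I. If $M$ does not divide $d$, the lower bounds are applied in a subspace of dimension $M\lfloor d/M\rfloor$. Since a) uses real states, the first line of the table also holds for complex states under conjugate presentation.

The proof expresses the probability of success through the influence of each label on the decision. We then show that the influences are square summable, and that the entanglement of $X_0$ with a reference can be spent essentially only once.

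*Reduction to a circuit.* In example (13), a classified individual may be generated by preparing $X_i$ maximally entangled with a partner and measuring $\{H_l^{\mathsf T}\}$ on the partner. This measurement commutes with everything the rule does before requesting $\theta_i$, so it may be postponed until then.

A $k$-label rule is therefore a special case of a circuit, independent of $P$, which receives $X_0$ and makes $k$ *calls*. In call $s$ the circuit gives up a $d$-dimensional register $Y_s$ and is told the result of measuring $\{H_l^{\mathsf T}\}$ on it. Repeated requests are answered from memory, and unused calls are wasted. We shall bound all such circuits.

Dilate all operations to isometries, a call being $\sum_l(H_l^{\mathsf T})^{1/2}\otimes|l\rangle|l\rangle$. One copy of $l$ enters the memory. The other copy and $Y_s$ are never touched again. The decision is a final projective measurement of the memory.

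Let $Z_{s,j}^{\,l}$ be the operator giving the probability of deciding $j$ if call $s$ is forced to return $l$ and the circuit then proceeds normally. It acts on the memory retained at call $s$, which excludes $Y_1,\dots,Y_s$. For $j\ne l$ define the *influence*

$$D_s^{jl}=Z_{s,j}^{\,j}-Z_{s,j}^{\,l},\qquad -I\le D_s^{jl}\le I.$$

Finally, start $X_0$ in the state $\Omega/\sqrt d$ with a reference $Y_0$, and let $\Psi_s$ be the global vector just before call $s$.

*Lemma 2 (Success in Terms of Influences)*

Let $F$ be the swap, and put $F_{jl}=F(P_j^{\mathsf T}\otimes P_l^{\mathsf T}+P_l^{\mathsf T}\otimes P_j^{\mathsf T})$. In the complex case let $N_{jl}=F_{jl}$. In the real case let

$$N_{jl}=F_{jl}+h\big(|\phi_j\rangle\langle\phi_l|+|\phi_l\rangle\langle\phi_j|\big),\qquad \phi_j=h^{-1/2}(P_j\otimes I)\Omega.$$

Then, with $N_{jl}$ acting on $Y_0Y_s$ and $\mathbb E$ averaging over $P$,

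$$\mathbb E(1-R)=\frac1M+\frac{\varepsilon^2}{2d}\,\mathbb E\sum_{j\ne l}\sum_{s=1}^k\langle\Psi_s|N_{jl}\otimes D_s^{jl}|\Psi_s\rangle. \tag{14}$$

*Proof:* Let $\{O_j(P)\}$ be the measurement that the whole circuit performs on $X_0$. Since $\beta+\varepsilon/M=1/M$,

$$1-R=\frac1M+\frac\varepsilon d\sum_j\operatorname{Tr}\,(P_j-I/M)O_j. \tag{15}$$

We integrate by parts in $P$, as in the van Trees inequality. In the complex case let $\{B_a\}$ be an orthonormal basis of the Hermitian matrices, and put $c=2$. Then $\sum_aB_a\otimes B_a=F$. In the real case let the $B_a$ be the matrices $i(|u\rangle\langle v|-|v\rangle\langle u|)/\sqrt2$, $u<v$, and put $c=1$. Then $\sum_aB_a\otimes B_a=(F-\Phi)/2$. Correspondingly, $\sum_aB_aZB_a$ equals $(\operatorname{Tr}Z)I$ or $((\operatorname{Tr}Z)I-Z^{\mathsf T})/2$.

Let $\partial_a$ denote differentiation along $P\mapsto e^{itB_a}Pe^{-itB_a}$, so that $\partial_aP_j=i[B_a,P_j]$. Expanding the commutators and using $P_jP_l=0$ for $j\ne l$, we find

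$$-\sum_a\partial_a^2P_j=cd\,(P_j-I/M),\qquad -\sum_a(\partial_aP_j)^{\mathsf T}\otimes(\partial_aP_l)^{\mathsf T}=\frac c2N_{jl}. \tag{16}$$

Each flow preserves the law of $P$. Hence $\mathbb E\,\partial_a\operatorname{Tr}[(\partial_aP_j)O_j]=0$, and

$$cd\;\mathbb E\operatorname{Tr}\,(P_j-I/M)O_j=\mathbb E\sum_a\operatorname{Tr}\,(\partial_aP_j)(\partial_aO_j). \tag{17}$$

Now $O_j$ is linear in the measurement operators of each call. Since $\sum_l\partial_aP_l=0$, differentiating call $s$ inserts at that point the operator

$$\varepsilon\sum_l(\partial_aP_l)^{\mathsf T}\otimes Z_{s,j}^{\,l}=-\varepsilon\sum_{l\ne j}(\partial_aP_l)^{\mathsf T}\otimes D_s^{jl}.$$

Using $\operatorname{Tr}ZZ'=\langle\Omega|Z^{\mathsf T}\otimes Z'|\Omega\rangle$ and (16), we obtain

$$\sum_a\operatorname{Tr}\,(\partial_aP_j)(\partial_aO_j)=\frac{cd\,\varepsilon}{2}\sum_{l\ne j}\sum_s\langle\Psi_s|N_{jl}\otimes D_s^{jl}|\Psi_s\rangle.$$

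Substitution in (17) and (15) gives (14). ∎

*Lemma 3 (Square Summability of Influences)*

Suppose $\beta>0$. Start the circuit just before call $s_0$ in any vector $\chi$, possibly entangled with other systems, and let $\chi_s$ be the vector just before call $s$. For $j\ne l$,

$$\sum_{s\ge s_0}\|D_s^{jl}\chi_s\|^2\le\beta^{-2}\|\chi\|^2. \tag{18}$$

*Proof:* Suppress $j$. Just before call $s$, the probability of deciding $j$ is given by $Z_s=\sum_lH_l^{\mathsf T}\otimes Z_s^l$. Let $Z_{k+1}$ be the final projection and $\chi_{k+1}$ the final vector. Put $v_s=\|Z_s\chi_s\|^2$, so that $0\le v_s\le\|\chi\|^2$.

Just after call $s$, the corresponding operator is $\sum_l|l\rangle\langle l|\otimes Z_s^l$. It equals $W^\dagger Z_{s+1}W$, where $W$ is the next isometry, so its square is at most $W^\dagger Z_{s+1}^2W$. Therefore

$$v_{s+1}\ge\langle\chi_s|\sum_lH_l^{\mathsf T}\otimes(Z_s^l)^2|\chi_s\rangle.$$

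The $H_l$ commute and sum to $I$, whence

$$\sum_lH_l^{\mathsf T}\otimes(Z_s^l)^2-Z_s^2=\sum_{l<l'}H_l^{\mathsf T}H_{l'}^{\mathsf T}\otimes(Z_s^l-Z_s^{l'})^2.$$

Since $H_lH_{l'}\ge\beta^2I$, we have $v_{s+1}-v_s\ge\beta^2\|D_s^{jl}\chi_s\|^2$. Summing gives (18). ∎

*Lemma 4 (Only One Neighbor)*

In the real case with $\beta>0$, fix $P$, an index $g$, and a pair $j\ne l$. Write $D_s=D_s^{jl}$, and let $\pi_s$ be the projection of $Y_0Y_s$ on $\phi_g$. Then

$$\sum_{s=1}^k\langle\Psi_s|\,\pi_s\otimes|D_s|\,|\Psi_s\rangle\le\frac1M+\delta,\qquad \delta=\frac{\sqrt k\,(1+\ln k)}{\beta d}. \tag{19}$$

*Remark:* Without the weights $|D_s|$, bounds of this kind express the monogamy of entanglement [20] and have a remainder of order $k/d$. The weights carry the range of $k$ from $d$ to nearly $d^2$.

*Proof:* For $0<u<1$, let $Q_s$ be the spectral projection of $|D_s|$ for $(u,1]$. Put

$$x_s=\pi_sQ_s\Psi_s,\qquad p=p(u)=\sum_s\|x_s\|^2.$$

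The left side of (19) is $\int_0^1p(u)\,du$.

Let $x_{s,t}$ be the result of running $x_s$ forward to just before call $t>s$. Let $\hat x_s$ be the result of running it to the end, and let $\hat\Psi$ be the final global vector. Then $\langle\hat\Psi,\hat x_s\rangle=\|x_s\|^2$. Each $\hat x_s$ lies in the range of $P_g$ acting on $Y_0$, and this projection has probability $1/M$ in $\hat\Psi$. Hence

$$p^2\le\frac1M\Big\|\sum_s\hat x_s\Big\|^2. \tag{20}$$

The vector $\phi_g$ is an eigenvector of every $I\otimes H_l$. Thus $\pi_s$ commutes with call $s$, as well as with all later operations, and $\pi_sx_{s,t}=x_{s,t}$. For $t>s$ the projection $Q_t$ commutes with both $\pi_s$ and $\pi_t$. Moreover $\pi_s\pi_t\pi_s=h^{-2}\pi_s\otimes P_g$, with $P_g$ acting on $Y_t$, so $\|\pi_s\pi_t\|=1/h$. Consequently

$$|\langle\hat x_s,\hat x_t\rangle|=|\langle Q_tx_{s,t},\,\pi_s\pi_tx_t\rangle|\le\frac1h\|Q_tx_{s,t}\|\,\|x_t\|. \tag{21}$$

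Since $Q_t\le u^{-2}D_t^2$, Lemma 3 gives

$$\sum_{t>s}\|Q_tx_{s,t}\|^2\le(\beta u)^{-2}\|x_s\|^2.$$

Sum (21), applying the Cauchy–Schwarz inequality first in $t$ and then in $s$. The cross terms in $\|\sum_s\hat x_s\|^2$ total at most $2\sqrt k\,p/(h\beta u)$. Using only $\|Q_tx_{s,t}\|\le\|x_s\|$, they also total at most $kp/h$. By (20),

$$p(u)\le\frac1M+\frac1d\min\Big\{k,\frac{2\sqrt k}{\beta u}\Big\}.$$

Integrating the first bound over $u<k^{-1/2}$ and the second over the remaining interval proves (19). ∎

*Proof of Theorem 2:* We have $\|F_{jl}\|=1$, and Lemma 3 gives $\sum_s\|D_s^{jl}\Psi_s\|\le\sqrt k/\beta$. The terms $F_{jl}$ therefore contribute at most

$$\frac{M(M-1)\sqrt k}{2\beta d} \tag{22}$$

to (14). Some $P$ has error at least the average error, and $\beta=R^*/(M-1)$. This proves b).

In the real case we use

$$\big(|\phi_j\rangle\langle\phi_l|+|\phi_l\rangle\langle\phi_j|\big)\otimes D\le\big(|\phi_j\rangle\langle\phi_j|+|\phi_l\rangle\langle\phi_l|\big)\otimes|D|,$$

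the right side being the absolute value of the left. By Lemma 4, the remaining terms of (14) contribute at most

$$\frac{\varepsilon^2}{2d}\,M(M-1)\,2h\Big(\frac1M+\delta\Big)=\varepsilon^2(M-1)\Big(\frac1M+\delta\Big).$$

But $1/M+\varepsilon^2(M-1)/M=\alpha^2+(M-1)\beta^2=1-C(R^*)$. Adding (22), we obtain $\mathbb E(1-R)\le1-C(R^*)+M^2\delta$, which proves a).

For the converse, O'Donnell and Wright [3] give an estimate $\hat\sigma$ from $m$ copies of any state $\sigma$ with $\mathbb E\|\hat\sigma-\sigma\|_2^2\le4d/m$. Hence $\mathbb E\|\hat\sigma-\sigma\|_1\le2d/\sqrt m$. Read $k$ labels, let $k_j$ of them equal $j$, and put $\hat A_j=(k_j/k)\hat\rho_j$. Then

$$\sum_j\mathbb E\|\hat A_j-A_j\|_1\le(2d+1)\sum_j\sqrt{\eta_j/k}\le3d\sqrt{M/k}.$$

The error of a Bayes procedure for the $\hat A_j$ exceeds $R^*$ by at most twice this amount. ∎

The same identity shows that the remainder in Theorem 1 has the right order.

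*Corollary (Sample Size)*

There is an absolute constant $c_0>0$ such that, for $d\ge3$, every rule based on $n$ samples has $R\ge2R^*+c_0\min\{1,d^2/n\}$ on some real two-category problem.

*Proof:* First take the real case of (13) with $M=2$ and Bayes error $1/8$, in even dimension $m$. A rule with only $k$ samples may be assumed to read all their labels at the outset. Then $Y_0Y_s$ is maximally mixed in $\Psi_s$, so $\|N_{jl}\Psi_s\|^2=\operatorname{Tr}N_{jl}^2/m^2=1$. Lemmas 2 and 3 give $\mathbb ER\ge\frac12-9\sqrt k/(2m)$.

Now let $m$ be the largest even integer below $d$. Let an individual come from this example with probability $p$. Otherwise let it have category 1 and a fixed real state orthogonal to the example. The Bayes error is $R^*=p/8$. Conditioning on which individuals come from the example and using Jensen's inequality gives

$$\mathbb ER\ge p\Big(\frac12-\frac{9\sqrt{np}}{2m}\Big).$$

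For $p=\min\{1,m^2/(1296n)\}$ this is at least $2R^*+p/8$. ∎

## VIII. General Observations

Cover and Hart allowed observations in any separable metric space. The corresponding generality here is a von Neumann algebra $\mathcal A$ of observables with separable predual.

A problem is a list of normal positive functionals $\omega_1,\dots,\omega_M$ with $\sum_j\omega_j(1)=1$. Under conjugate presentation the new individual has the opposite algebra $\mathcal A^{\rm op}$, with the same functionals; for matrices this amounts to transposition. A neighbor rule is a measurement $\{\Pi_i\}$ in the von Neumann tensor product of the $n+1$ algebras.

Call a sequence of neighbor rules *universal* if $\limsup_nR(n)\le C(R^*)$ for every problem. Recall that $\mathcal A$ is *hyperfinite* if it is generated by an increasing sequence of finite-dimensional $*$-subalgebras.

*Theorem 3*

Let $\mathcal A$ have separable predual. Under conjugate presentation, a universal sequence exists if and only if $\mathcal A$ is hyperfinite. Under direct presentation, one exists if and only if $\mathcal A$ is commutative.

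*Remarks:* The bounded operators on a separable Hilbert space form a hyperfinite algebra, and the free group factors do not. We shall use four standard facts.

1. An injective algebra with separable predual is hyperfinite. Injectivity is preserved by direct sums and by crossed products with $\mathbb R$. An algebra $\mathcal C$ is injective if $e_m\mathcal Ce_m$ is injective for projections $e_m\uparrow1$ ([21]; [22, Chs. XV, XVI]).
2. If $\mathcal N$ has a faithful normal tracial state $\operatorname{tr}$, and $a\otimes b^{\rm op}\mapsto\operatorname{tr}(ab)$ is bounded on $\mathcal N\otimes_{\min}\mathcal N^{\rm op}$, then $\mathcal N$ is injective ([21]; [23, Theorem 6.2.7]).
3. A properly infinite algebra is isomorphic to $\mathcal C\rtimes_\gamma\mathbb R$ with $\mathcal C$ semifinite [22, Chs. X, XII].
4. The standard Hilbert space of this crossed product is $L^2(\mathbb R,L^2(\mathcal C))$, and $(a\xi b)(s)=\gamma_{-s}(a)\xi(s)b$ for $a,b\in\mathcal C$ [22, Ch. X].

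*Proof:* *Sufficiency.* Let unital finite-dimensional subalgebras $\mathcal A_m$ increase to $\mathcal A$. Realize $\mathcal A_m$ as a block diagonal algebra of matrices of order $d_m$. A problem restricts to one with block diagonal density matrices, and (3) may be compressed to the blocks without changing its statistics. Theorem 1 gives

$$R(n)\le C(R_m^*)+d_m^2/n,$$

where $R_m^*$ is the Bayes error within $\mathcal A_m$.

Let $\{E_j\}$ be a measurement in $\mathcal A$. By Kaplansky's density theorem for matrices over $\mathcal A$, the column $(E_j^{1/2})$ is a strong limit of contractive columns $(T_j)$ over $\bigcup_m\mathcal A_m$. The operators $T_j^\dagger T_j$ can be completed to a measurement, and $\omega_j(T_j^\dagger T_j)\to\omega_j(E_j)$. Hence $R_m^*\downarrow R^*$.

Letting $m\to\infty$ so slowly that $d_m^2/n\to0$ gives a universal sequence. A commutative $\mathcal A$ is hyperfinite and equals its opposite, so this proves both sufficiency statements.

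*Necessity under direct presentation.* A noncommutative $\mathcal A$ contains a system of $2\times2$ matrix units $e_{ab}$. Choose a normal state $\nu$ with $\nu(e_{11})=1$. The map $x\mapsto[\nu(e_{1a}xe_{b1})]_{a,b}$ is normal, unital and completely positive, and takes $e_{ab}$ to $|a\rangle\langle b|$. Through it, qubit problems become problems on $\mathcal A$ with the same Bayes error, and neighbor rules on $\mathcal A$ become neighbor rules for qubits.

For a Pauli matrix $U$, take $A_\pm=(I\pm U)/4$. Then $R^*=0$ and

$$1-2R(n)=2^{-n-1}\sum_i\operatorname{Tr}\Pi_iU_0U_i.$$

The sum of $U\otimes U$ over the three Pauli matrices is $2F-I\le I$. The three values of $1-2R(n)$ therefore total at most 1. One of the three problems has $\limsup_nR(n)\ge1/3$.

*Necessity under conjugate presentation.* Suppose a universal sequence is given. Let $\mathcal A$ act on the left and right of its standard Hilbert space, with conjugation $J$, and fix a unit vector $\xi$. Each self-adjoint contraction $u\in\mathcal A$ defines a two-category problem

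$$\omega_\pm(x)=\big\langle\xi,\;x\,\xi\,\tfrac{1\pm u}2\big\rangle=\big\langle J\xi,\;\tfrac{1\pm u}2\,(J\xi)\,x\big\rangle.$$

The measurement $\{(1\pm u)/2\}$ shows that $2R^*\le1-\langle\xi,u\xi u\rangle$.

Put $\Xi=J\xi\otimes\xi^{\otimes n}$. Represent $\Pi_i$ by the right action in place 0 and the left action in the other places. Let $\ell_0(a)$ and $r_i(b)$ be left multiplication in place 0 and right multiplication in place $i$. These commute with $\Pi_i$, so

$$\varphi_n(a\otimes b^{\rm op})=\sum_i\langle\Xi,\Pi_i\,\ell_0(a)\,r_i(b)\,\Xi\rangle$$

is a state on $\mathcal A\otimes_{\min}\mathcal A^{\rm op}$. It does not depend on $u$, and $\varphi_n(u\otimes u^{\rm op})=1-2R(n)$. By universality, any weak-$*$ cluster point $\varphi_\xi$ satisfies, for all $a$ and $u$,

$$\varphi_\xi(a\otimes1)=\langle\xi,\xi a\rangle,\qquad \varphi_\xi(u\otimes u^{\rm op})\ge1-2\big(1-\langle\xi,u\xi u\rangle\big). \tag{23}$$

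Let $\mathcal N\subset\mathcal A$ be a von Neumann subalgebra, with its own unit $e$ and a faithful normal tracial state $\operatorname{tr}$. We claim that $\mathcal N$ is injective if there are unit vectors $\xi_t$ with

$$\langle\xi_t,a\xi_tb\rangle\to\operatorname{tr}(ab),\qquad a,b\in\mathcal N. \tag{24}$$

Taking $a=b=e$ shows that $\|e\xi_t-\xi_t\|\to0$. By (23), a cluster point $\varphi$ of the $\varphi_{\xi_t}$ thus has $\varphi(a\otimes1)=\operatorname{tr}a$ on $\mathcal N$. It also has $\varphi(u\otimes u^{\rm op})=1$ whenever $u=u^\dagger\in\mathcal N$ and $u^2=e$.

The cyclic vector $\zeta$ of $\varphi$ is fixed by all these contractions $u\otimes u^{\rm op}$, including $e\otimes e^{\rm op}$. Hence $(1\otimes u^{\rm op})\zeta=(u\otimes1)\zeta$, and $\varphi(a\otimes u^{\rm op})=\operatorname{tr}(au)$. Such $u$ span a norm-dense subspace of $\mathcal N$. Therefore $\varphi(a\otimes b^{\rm op})=\operatorname{tr}(ab)$ on $\mathcal N$, and fact 2 proves the claim.

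Write $\mathcal A$ as the direct sum of a finite and a properly infinite algebra. The finite summand has a faithful normal tracial state, whose vector satisfies (24) exactly. It is therefore injective.

Write the other summand as $\mathcal C\rtimes_\gamma\mathbb R$. Let $e\in\mathcal C$ be a nonzero projection of finite trace, and let $\hat e$ be the corresponding unit vector of $L^2(\mathcal C)$. Put $\xi_t(s)=t^{-1/2}\hat e$ for $0\le s\le t$, and zero elsewhere. For $a,b\in e\mathcal Ce$, fact 4 and continuity of the action give

$$\langle\xi_t,a\xi_tb\rangle=\frac1t\int_0^t\operatorname{tr}\big(e\gamma_{-s}(a)e\,b\big)\,ds\to\operatorname{tr}(ab)\qquad(t\downarrow0).$$

Thus every such $e\mathcal Ce$ is injective. By fact 1, $\mathcal C$ and then $\mathcal A$ are injective, and $\mathcal A$ is hyperfinite. ∎

## IX. Conclusions

For real quantum states, or under conjugate presentation, one fixed measurement selects a neighbor whose label obeys the Cover–Hart bound to within $d^2/n$. For fixed $M$ and $0<R^*<1-1/M$, no rule reading $o(d^2/\log^2d)$ labels has a better worst-case limit as $d\to\infty$. In the sense of [1], half of the information is again in the first label, but the other half now costs almost as many labels as tomography. For complex states presented directly, even the first half costs on the order of $d^2$ labels.

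We have not determined whether the logarithm in Theorem 2a) is necessary. The lower bounds assume that labels are requested classically, and we make no claim about requests in superposition or about computational cost.

## References

[1] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. 13, pp. 21–27, 1967.

[2] E. Fix and J. L. Hodges, Jr., "Discriminatory analysis, nonparametric discrimination," USAF School of Aviation Medicine, Rept. 4, 1951.

[3] R. O'Donnell and J. Wright, "Efficient quantum tomography," *Proc. 48th ACM STOC*, pp. 899–912, 2016.

[4] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–620, 1977.

[5] V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III," arXiv:2512.17058.

[6] M. Guţă and W. Kotłowski, "Quantum learning: asymptotically optimal classification of qubit states," *New J. Phys.*, vol. 12, 123032, 2010.

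[7] M. Fanizza, A. Mari, and V. Giovannetti, "Optimal universal learning machines for quantum state discrimination," *IEEE Trans. Inform. Theory*, vol. 65, pp. 5931–5944, 2019.

[8] N. Wiebe, A. Kapoor, and K. M. Svore, "Quantum algorithms for nearest-neighbor methods for supervised and unsupervised learning," *Quantum Inf. Comput.*, vol. 15, 2015.

[9] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, pp. 2097–2106, 2002.

[10] J. M. Renes, "Better bounds on optimal measurement and entanglement recovery, with applications to uncertainty and monogamy relations," *Phys. Rev. A*, vol. 96, 042328, 2017.

[11] S. Ishizaka and T. Hiroshima, "Asymptotic teleportation scheme as a universal programmable quantum processor," *Phys. Rev. Lett.*, vol. 101, 240501, 2008.

[12] S. Beigi and R. König, "Simplified instantaneous non-local quantum computation with applications to position-based cryptography," *New J. Phys.*, vol. 13, 093036, 2011.

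[13] A. Anshu and Q. T. Nguyen, "A simple proof of unitary parallelization via port-based teleportation," arXiv:2610.30761.

[14] R. S. Bhati, M. Studziński, and J. K. Korbicz, "Port-based teleportation under pure-dephasing decoherence," arXiv:2602.16513.

[15] D. Petz, "Sufficiency of channels over von Neumann algebras," *Quart. J. Math.*, vol. 39, pp. 97–108, 1988.

[16] A. Gilyén, S. Lloyd, I. Marvian, Y. Quek, and M. M. Wilde, "Quantum algorithm for Petz recovery channels and pretty good measurements," arXiv:2006.16924.

[17] C. Zhu, Z. Tang, G. Zhen, Y. Li, G. Bai, and X. Wang, "Simulation of adjoints and Petz recovery maps for unknown quantum channels," arXiv:2602.05828.

[18] R. King, K. Wan, and J. R. McClean, "Exponential learning advantages with conjugate states and minimal quantum memory," *PRX Quantum*, vol. 5, 040301, 2024.

[19] E. Tang, J. Wright, and M. Zhandry, "Conjugate queries can help," arXiv:2510.07622.

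[20] A. Kay, D. Kaszlikowski, and R. Ramanathan, "Optimal cloning and singlet monogamy," *Phys. Rev. Lett.*, vol. 103, 050501, 2009.

[21] A. Connes, "Classification of injective factors," *Ann. of Math.*, vol. 104, pp. 73–115, 1976.

[22] M. Takesaki, *Theory of Operator Algebras*, vols. II and III. Berlin: Springer, 2003.

[23] N. P. Brown and N. Ozawa, *$C^*$-Algebras and Finite-Dimensional Approximations*. Providence, R.I.: American Mathematical Society, 2008.
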